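\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Hn}{\bm{H}_n}

\begin{document}

\title{How fast can data-driven hiring become fair?\\ A staircase of optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An employer trains a policy on $n$ past records and uses it to hire one of $K_0$ majority and $K_1$ minority applicants. Zhu and Ryzhov (2022) gave a policy that violates statistical parity, conditionally on the training data, by $\mathcal{O}(n^{-1/2})$. We determine how far this rate can be improved, for a fixed pool composition and a linear performance model with bounded attributes. When the violation must be at most $n^{-\gamma}$, the best asymptotic performance, in the local minimax sense, is a step function of $\gamma$. It can drop only at $\gamma=\frac12,1,\dots,\frac M2$, where $M=\max\{K_0,K_1\}$. We characterize the height of every step and the exact tradeoff along every drop. For continuous performance distributions, $n^{-1/2}$ is the fastest rate compatible with ideal performance, and $n^{-M/2}$ is the fastest rate compatible with a non-vanishing advantage over a lottery between the subgroups.
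\end{abstract}

\section{Introduction}\label{sec:intro}

Four people apply for one position, two from each of two subgroups. Each has a score, which is their expected performance on the job. Statistical parity asks that each subgroup receive the offer with probability $\frac12$. Suppose that all scores are uniform on $[0,1]$, although the employer does not know this. The employer could toss a coin to select a subgroup and hire its better applicant. This \emph{lottery} is perfectly fair, and the expected score of the hire is $\frac23$. The best fair policy, which requires knowledge of the score distributions, earns $\frac45$.

\cite{ZhRy22} derived this ideal policy for general pools and showed how to estimate it from $n$ historical records. Given the records, their policy misses the parity target by $\mathcal{O}(n^{-1/2})$. They also showed, for two applicants, that no non-trivial policy removes this error altogether. One might conclude that the employer must choose between the lottery and an error of order $n^{-1/2}$, which is the accuracy to which probabilities can be learned from $n$ records.

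There is a third option. Compute the median score of the minority records. Hire from the minority subgroup if its two applicants fall on \emph{opposite sides} of this median, and from the majority otherwise, always taking the better applicant of the chosen subgroup. If $\theta$ is the true percentile of the sample median, a minority applicant is hired with probability
\begin{equation*}
2\theta(1-\theta)=\tfrac12-2\left(\theta-\tfrac12\right)^2 .
\end{equation*}
The estimation error has been squared, so the unfairness is $\mathcal{O}(n^{-1})$ for every continuous score distribution. In the uniform case the expected score tends to $\frac12\cdot\frac34+\frac12\cdot\frac23=\frac{17}{24}$, which recovers $\frac5{16}$ of the gap between the lottery and the ideal policy.

This paper finds the limit of all such improvements. We use the two-subgroup linear model of \cite{ZhRy22}, with bounded attributes (Assumption \ref{a1}) and a fixed pool of $K_0,K_1\geq1$ applicants from the two subgroups. Let $M=\max\{K_0,K_1\}$. We measure \emph{unfairness} by the root mean square of the conditional parity error, and performance by the \emph{gain} over the lottery. The analysis has three parts:

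\begin{enumerate}
\item We define gains $G_1\geq G_2\geq\dots\geq G_{M+1}=0$. Here $G_r$ is the best gain of a rule whose choice of subgroup stays fair after conditioning on the attributes of any $r-1$ applicants. Thus $G_1$ is the gain of the ideal policy. One quadratic constraint produces a curve $G_r(c)$ that runs from $G_{r+1}$ to $G_r$ as $c$ increases.
\item For each $r\leq M$ and $c>0$, we construct a policy whose unfairness is at most $cn^{-r/2}$, for every $n$ and every population in the model. Its gain is at least $G_r(c)-\mathcal{O}(n^{-1/4})$.
\item We prove matching lower bounds around every population in the model. Unfairness $cn^{-r/2}$ on a shrinking neighborhood limits the asymptotic worst-case gain there to $G_r(c)$. Unfairness $o(n^{-r/2})$ limits the asymptotic gain at the population itself to $G_{r+1}$.
\end{enumerate}

The result is the following staircase (Corollary \ref{cor:main}).
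\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c}
permitted unfairness $\delta_n$ & best limiting gain\\ \hline
$n^{-r/2}\ll\delta_n\ll n^{-(r-1)/2}$, \quad $1\leq r\leq M$ & $G_r$\\
$\delta_n\sim cn^{-r/2}$, \quad $1\leq r\leq M$ & $G_r(c)$\\
$\delta_n\ll n^{-M/2}$ & $0$
\end{tabular}
\end{center}
For continuous score distributions we show that $G_1>G_2$ and $G_M>0$. We also give populations in which all $M$ drops occur, and others in which the fastest rate costs nothing.

The staircase exists because a hiring policy sees several people from one subgroup at once. Its selection probability is therefore a polynomial in the unknown distribution, and the policy can be designed to make this polynomial flat to high order. The price is paid in performance, because the same flatness restricts how the choice of subgroup may respond to the scores.

\section{Related work}\label{sec:lit}

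The closest work is \cite{ZhRy22}, from which we take the model, the fairness criterion and the ideal policy. Their minimax bound of order $n^{-1/2}$ concerns the probability of disagreeing with the ideal policy. It does not bound unfairness: the two subgroups are identically distributed in their hard instances, so hiring the candidate with the highest estimated score is exactly fair there. Selection across populations from finite samples was also studied by \cite{KeRoWu17}, under a meritocratic criterion. Three other lines of work bear on our results.

\textit{1) Finite-sample guarantees for fair prediction.} \cite{LiZoZh22} and \cite{HoZh24} control the disparity of a trained classifier with high probability, without distributional assumptions. The latter use a safety margin of order $n^{-1/2}$. They and \cite{ZeChDo24} also prove minimax bounds on excess risk. A classifier sees one individual at a time, so its disparity is linear in the subgroup distributions, and the mechanism studied here is unavailable. \cite{ChSc22} obtain exact parity in regression after averaging over the calibration data. Our guarantees are conditional on the data, a distinction familiar from conformal prediction \citep{Vo12}.

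\textit{2) Higher-order orthogonality.} The idea of cancelling low-order derivatives in order to suppress estimation error is established in statistics \citep{RoLiTcVa08,MaSyZa18,BoJoWe24,BoJoNeWe26}. The U-statistic correction in our policy is an instance of it. In that literature one orthogonalizes an estimator or estimating equation in order to learn a parameter. Here the object is a decision probability, which must stay in $[0,1]$ and has an economic value. Our contribution is the exact tradeoff between that value and the remaining error. The sharp lower bound combines the higher-order scores of \cite{Bh46} with the integration by parts behind the van Trees inequality \citep{GiLe95}.

\textit{3) Resilient functions.} A bounded function that is uncorrelated with all functions of a few coordinates is called resilient. Our opening example uses the simplest one, the exclusive-or of two bits. \cite{DaFeTaWaWi15} established a duality between resilience and $L^1$ approximation by low-degree polynomials, and Proposition \ref{prop:steps}(i) adapts it to hiring. The extremal calculation in Section \ref{sec:twopoint} is a Bonferroni-type argument of the kind used for $k$-wise independent distributions \citep{BeGuPe12}.

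\section{Fair decisions of higher order}\label{sec:model}

An individual has attributes $X\in\mathbb{R}^p$, a protected attribute $Z\in\{0,1\}$, and performance $Y=\beta^\top X+\varepsilon$. We call $\beta^\top X$ the \emph{score}. A \emph{population} $P$ consists of the vector $\beta$, the law of $\varepsilon$, the proportions $\rho_z=P(Z=z)$, and the laws $P_z$ of $X$ given $Z=z$. Fix $\kappa\in(0,\frac12]$, and let $\cP$ be the class of populations satisfying the following conditions.

\begin{assum}\label{a1}
(i) $\rho_0,\rho_1\geq\kappa$. (ii) $\|\beta\|_2\leq1/\kappa$, and $\|X\|_2\leq1/\kappa$ almost surely. (iii) The smallest eigenvalue of $\E(XX^\top)$ is strictly greater than $\kappa$. (iv) The noise $\varepsilon$ is independent of $(X,Z)$, with mean zero and variance at most $1/\kappa$.
\end{assum}

All scores then lie in $[-B,B]$, where $B=\kappa^{-2}$. We do not assume densities.

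The employer observes a history $\Hn$ of $n$ independent records $(X_m,Z_m,Y_m)$, and then a new, independent pool $\bm X=(X^1,\dots,X^K)$. Parity is required for each composition of the pool separately, so we treat the labels $Z^1,\dots,Z^K$ as fixed. The $X^k$ are independent with laws $P_{Z^k}$. Write
\begin{equation*}
I_z=\{k:Z^k=z\},\qquad K_z=|I_z|\geq1,\qquad a=\frac{K_1}{K},\qquad R^{(z)}=\max_{k\in I_z}\beta^\top X^k,
\end{equation*}
and let $D=R^{(1)}-R^{(0)}$. A policy $\pi$ is a possibly randomized map from $(\Hn,\bm X)$ to $\{1,\dots,K\}$.

\subsection{Why we condition on the historical data}

The parity error of a trained policy, and its unfairness, are
\begin{equation*}
\Delta(\pi,P)=P\left(Z^\pi=1\mid\Hn\right)-a,\qquad u(\pi,P)=\left(\E_P\,\Delta(\pi,P)^2\right)^{1/2}.
\end{equation*}
A firm that trains its policy once and applies it to many pools will see its minority hiring share converge to $a+\Delta$. An error of the opposite sign at another firm does not repair this. The impossibility theorem of \citet[Section 4.1]{ZhRy22} uses the same conditioning.

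For any policy, some candidate's conditional selection probability differs from $1/K$ by at least $|\Delta|/K_1$. The policies we construct treat members of a subgroup symmetrically, so the difference is exactly $|\Delta|/K_z$ for $k\in I_z$. It is therefore enough to study $\Delta$.

\subsection{Why the lottery is the benchmark}

The lottery selects subgroup $1$ with probability $a$ and hires the best member of the selected subgroup. It has $\Delta=0$ under every population, and this remains true if estimated scores are used within subgroups. We define the gain of $\pi$ by
\begin{equation*}
g(\pi,P)=\E_P\left(\beta^\top X^\pi\right)-(1-a)\,\E_PR^{(0)}-a\,\E_PR^{(1)} .
\end{equation*}

Call a function of $\bm X$ \emph{symmetric} if it is invariant under permutations within $I_0$ and within $I_1$. A \emph{tilt} is a symmetric function with values in $[-a,1-a]$, and $\Psi$ is the set of tilts. Given a policy, let $\psi_H\in\Psi$ be the average of $P(Z^\pi=1\mid\Hn,\bm X=\cdot\,)-a$ over these permutations. The map from $\Hn$ to $\psi_H$ is determined by the policy and does not involve $P$. Both $D$ and the law of $\bm X$ are symmetric, so
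\begin{equation}\label{eq:tilt}
\Delta(\pi,P)=\E_P\left(\psi_H(\bm X)\mid\Hn\right),\qquad g(\pi,P)\leq\E_P\left(\psi_H(\bm X)D\right).
\end{equation}
The inequality holds because a hire from subgroup $z$ has score at most $R^{(z)}$.

\subsection{Characterization of the steps}

For $T\subseteq\{1,\dots,K\}$, let $E_T$ be the operator that integrates out the candidates in $T$. The decomposition of \cite{Ho48} writes a square-integrable function of $\bm X$ as an orthogonal sum
\begin{equation}\label{eq:hoeffding}
f=\sum_Sf_S,\qquad f_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}E_{T^c}f .
\end{equation}
The component $f_S$ depends only on the candidates in $S$, and integrating out any one of them gives zero. A tilt has \emph{order} $r$ if $\psi_S=0$ almost surely for all $|S|<r$. Equivalently, a rule that selects subgroup $1$ with probability $a+\psi$ is fair conditionally on any $r-1$ applications.

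Let $(m)_j=m(m-1)\cdots(m-j+1)$, and define
\begin{equation*}
\sigma_r(\psi)^2=\sum_{|S|=r}w_S\,\E\left(\psi_S^2\right),\qquad w_S=\prod_{z\in\{0,1\}}\frac{(K_z)_{|S\cap I_z|}}{\rho_z^{|S\cap I_z|}} .
\end{equation*}
Our results are stated in terms of the convex program
\begin{equation}\label{eq:program}
G_r(c;P)=\max\left\{\E_P(\psi D)\;:\;\psi\in\Psi\text{ has order }r,\ \ \sigma_r(\psi)\leq c\right\}.
\end{equation}
The maximum exists because the feasible set is weakly compact in $L^2$. We write $G_r(P)=G_r(\infty;P)$ and omit $P$ when it is clear. The function $c\mapsto G_r(c)$ is nonnegative, nondecreasing and concave. It equals $G_{r+1}$ at $c=0$, and it equals $G_r$ for $c\geq(K/\kappa)^{r/2}$.

\begin{prop}\label{prop:steps}
Let $P\in\cP$.
\begin{itemize}
\item[i)] Let $\ell(y)=\max\{(1-a)y,-ay\}$, and let $\mathcal{Q}_r$ be the span of the integrable functions that depend on fewer than $r$ candidates. Then $G_r=\inf_{Q\in\mathcal{Q}_r}\E\,\ell(D-Q)$. In particular, $G_{M+1}=0$.
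\end{itemize}
Suppose further that the score has a continuous distribution in both subgroups.
\begin{itemize}
\item[ii)] Let $P(D\geq q)=a$, let $\psi^*=1_{\{D\geq q\}}-a$, and let $c^*=\sigma_1(\psi^*)$. Then $c^*>0$, and $G_1(c)=G_1$ if and only if $c\geq c^*$. In particular, $G_1>G_2$.
\item[iii)] If $1\leq r\leq K_z$ and $P(R^{(z)}\leq s)=e^{-r}$, then $G_r\geq\min\{a,1-a\}\,\E(s-R^{(z)})_+$. In particular, $G_M>0$.
\end{itemize}
\end{prop}

The proof is in the Appendix. The tilt $\psi^*$ is the ideal fair policy of \cite{ZhRy22}, which compares $D$ with a constant threshold. Part (i) describes the generalization to order $r$: the constant is replaced by a quantile regression of $D$ on functions of $r-1$ applicants. The threshold thus adjusts to the current pool.

\section{Finite-sample policy and analysis}\label{sec:finite}

For $\eta\in(0,1)$, let $\cN(P,\eta)$ be the set of populations $P'$ that have the same $\beta$, noise law and proportions as $P$, and satisfy $P'_z\ll P_z$ with $|dP'_z/dP_z-1|\leq\eta$ for both $z$. Our lower bounds ask for fairness only on such neighborhoods. They therefore apply even to policies that know $\beta$ and the center $P$.

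Section \ref{sec:impossible} bounds the fastest useful rate. Section \ref{sec:policy} gives the policy, and Section \ref{sec:minimax} shows that it cannot be improved asymptotically.

\subsection{Rates faster than $n^{-M/2}$ leave no gain}\label{sec:impossible}

We begin with a quantitative impossibility theorem that covers every pool size.

\begin{thm}\label{thm:impossible}
For every $P\in\cP$, every $n\geq4$ and every policy $\pi$,
\begin{equation*}
g(\pi,P)\leq3B\,(4n)^{M/2}\sup_{P'\in\cN(P,n^{-1/2})}u(\pi,P').
\end{equation*}
\end{thm}

In particular, no policy that is exactly fair on this neighborhood outperforms the lottery. The proof, by polynomial extrapolation, is in the Appendix. The next theorem and Proposition \ref{prop:steps}(iii) show that the exponent $M/2$ is sharp whenever the scores are continuous.

\subsection{Empirical policy and performance bound}\label{sec:policy}

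Fix $1\leq r\leq M$ and $c\in(0,\infty)$. Let $n_1=\lceil n^{3/4}\rceil$ and $J=\lceil n^{1/4}\rceil$. Divide the history into two batches of $n_1$ records and a third batch containing the rest. Let $m_z$ be the number of subgroup-$z$ records in the third batch, and let $\hat\rho_z=m_z/n$. Call the history \emph{balanced} if, for both $z$, the second batch has at least $\kappa n_1/2$ records from subgroup $z$ and $m_z\geq\max\{2K,\kappa n/2\}$. If it is not balanced, or if $n\leq2n_1$, the policy $\hat\pi$ hires uniformly at random. Otherwise it proceeds as follows.

\medskip\noindent\textit{Step 1 (scores).} Compute a least squares estimate $\hat\beta$ from the first batch. Let $s(x)$ be the point nearest to $\hat\beta^\top x$ on the uniform grid of $J+1$ points spanning $[-B,B]$. From now on, individuals are represented by their rounded scores $s(X)$.

\medskip\noindent\textit{Step 2 (pilot tilt).} Let $\tilde\mu_z$ be the empirical law of the rounded scores of subgroup $z$ in the second batch. Solve (\ref{eq:program}) with laws $\tilde\mu_z$, proportions $\hat\rho_z$, and $D$ replaced by the difference $\tilde D$ of the largest rounded scores. This is a finite convex program. Extend its solution $\psi$ to the whole grid by replacing any argument outside the support of $\tilde\mu_z$ with a fixed point of that support. The components of $\psi$ under $\tilde\mu$ with $|S|<r$ then vanish everywhere.

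\medskip\noindent\textit{Step 3 (correction).} Let $\hat E_Tf$ be the average of $f$ over all ways of filling the coordinates in $T$ with distinct third-batch records from the corresponding subgroups. Define
\begin{equation}\label{eq:psihat}
\hat\psi=\psi-\sum_{|S|<r}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}\hat E_{T^c}\psi .
\end{equation}

\noindent\textit{Step 4 (decision).} Let $\lambda_n=(1+C_1n^{-1/4})^{-1/2}$, where $C_1$ is the constant in (\ref{eq:C1}) below. Let $\lambda$ be the largest number in $[0,\lambda_n]$ for which $\lambda\hat\psi$ takes values in $[-a,1-a]$. Select subgroup $1$ with probability $a+\lambda\hat\psi$, evaluated at the rounded scores of the pool, and subgroup $0$ otherwise. Hire the member of the selected subgroup with the highest rounded score, breaking ties uniformly.

\begin{thm}\label{thm:upper}
There is a constant $C$, depending only on $\kappa,p,K,c$, such that for all $n\geq1$ and all $P\in\cP$,
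\begin{equation*}
u(\hat\pi,P)\leq c\,n^{-r/2},\qquad g(\hat\pi,P)\geq G_r(c;P)-Cn^{-1/4}.
\end{equation*}
\end{thm}

Section \ref{sec:upper} gives the proof. Errors in $\hat\beta$ and in the pilot tilt reduce the gain, but they do not affect the rate of the unfairness.

\subsection{Minimax lower bound}\label{sec:minimax}

Fix $P\in\cP$ and a sequence $\eta_n\to0$ with $\sqrt n\,\eta_n\to\infty$. Let $\cN_n=\cN(P,\eta_n)$, and let $\pi_n$ be any sequence of policies. The next two theorems are proved in the Appendix. The first identifies the heights of the steps, and only requires the parity error to be small in probability.

\begin{thm}\label{thm:step}
Let $0\leq r\leq M$. Suppose that $\sup_{P'\in\cN_n}P'\left(|\Delta(\pi_n,P')|>\zeta n^{-r/2}\right)\to0$ for every $\zeta>0$. Then
\begin{equation*}
\limsup_{n\to\infty}g(\pi_n,P)\leq G_{r+1}(P).
\end{equation*}
\end{thm}

The second identifies the tradeoff along each drop, including the constant.

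\begin{thm}\label{thm:sharp}
Let $1\leq r\leq M$ and $c<\infty$. Suppose that $\limsup_nn^{r/2}\sup_{P'\in\cN_n}u(\pi_n,P')\leq c$. Then
\begin{equation*}
\limsup_{n\to\infty}\ \inf_{P'\in\cN_n}g(\pi_n,P')\leq G_r(c;P).
\end{equation*}
\end{thm}

To combine the bounds, define the best gain that can be guaranteed near $P$ with unfairness $\delta$:
\begin{equation*}
\Gamma_n(\delta)=\sup_\pi\left\{\inf_{P'\in\cN_n}g(\pi,P')\;:\;\sup_{P'\in\cN_n}u(\pi,P')\leq\delta\right\}.
\end{equation*}

\begin{cor}\label{cor:main}
For $P\in\cP$, $1\leq r\leq M$ and $\delta_n\geq0$,
\begin{equation*}
\lim_{n\to\infty}\Gamma_n(\delta_n)=
\begin{cases}
G_r(P)&\text{if }n^{r/2}\delta_n\to\infty\text{ and }n^{(r-1)/2}\delta_n\to0,\\
G_r(c;P)&\text{if }n^{r/2}\delta_n\to c\in(0,\infty),\\
0&\text{if }n^{M/2}\delta_n\to0.
\end{cases}
\end{equation*}
\end{cor}

\noindent\textbf{Proof:} Theorem \ref{thm:step} and Chebyshev's inequality bound the upper limit in the first and third cases. Theorem \ref{thm:sharp} does so in the second.

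For the lower limit, note that $\cN_n\subseteq\cP$ for large $n$. By Lemma \ref{lem:stable} below, $G_r(c';P')\geq G_r(c';P)-\mathcal{O}(\eta_n)$ uniformly on $\cN_n$, for any fixed $c'>0$. In the first case, apply Theorem \ref{thm:upper} with $c'=(K/\kappa)^{r/2}$. In the second, apply it with $c'<c$ and let $c'\uparrow c$, using $G_r(c')\geq(c'/c)G_r(c)$. In the third, use the lottery with the scores from Step 1. It is exactly fair, and its gain tends to zero uniformly by (\ref{eq:zeta1}).\qed

\medskip
For continuous scores, Theorem \ref{thm:step} and Proposition \ref{prop:steps}(ii) show that unfairness $o(n^{-1/2})$ costs at least $G_1-G_2>0$ in the limit. In this sense the rate of \cite{ZhRy22} is optimal for unfairness as well, and Theorem \ref{thm:sharp} identifies the best constant as $c^*$.

\section{Proof of upper bound}\label{sec:upper}

In this section $C$ denotes constants depending only on $\kappa,p,K,c$, and $\|\cdot\|_1$ is the total variation norm. Program (\ref{eq:program}) makes sense for any laws $\mu_0,\mu_1$ and positive numbers $\rho_0,\rho_1$. We first show that it is stable, with constants that do not depend on the underlying space.

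\begin{lem}\label{lem:stable}
Let $c>0$. Consider two instances $(\mu,\rho)$ and $(\mu',\rho')$ of (\ref{eq:program}) on the same space, with the same function $D$, where $|D|\leq2B$. Suppose that $\rho_z,\rho_z'\in[\kappa/2,1]$, $|\rho_z-\rho'_z|\leq\zeta$ and $\|\mu_z-\mu'_z\|_1\leq\zeta$ for both $z$. Mark quantities of the second instance with primes.
\begin{itemize}
\item[i)] If $|f|\leq1$ everywhere, then $\sup|f_S-f'_S|\leq C\zeta$ and $|\sigma_r(f)^2-\sigma'_r(f)^2|\leq C\zeta$.
\item[ii)] If $\mu'_z\ll\mu_z$ for both $z$, then $G'_r(c)\geq G_r(c)-C\zeta$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof:} Changing one law at a time gives $\sup|E_Tf-E'_Tf|\leq K\zeta$. The first claim of (i) follows from (\ref{eq:hoeffding}). The second follows because $|f_S|\leq2^K$ and $w_S$ is Lipschitz in $\rho$.

For (ii), let $\psi$ be optimal in the first instance and put $\chi=\psi-\sum_{|S|<r}\psi'_S$. Under $\mu'$, the components of $\chi$ with $|S|<r$ vanish, and those with $|S|=r$ equal $\psi'_S$. Hence $\sigma'_r(\chi)^2\leq c^2+C\zeta$. For $|S|<r$ we have $\psi_S=0$ almost surely under $\mu$, and therefore under $\mu'$. By (i), $|\chi-\psi|\leq C\zeta$ almost surely under $\mu'$. Since $a,1-a\geq1/K$, the function $\chi/(1+C\zeta)$ is feasible in the second instance when $C$ is large enough. Its objective value is at least $G_r(c)-C\zeta$, after a further increase in $C$.\qed

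\medskip
We next bound the estimation errors. Let $\zeta_1=\sup_{\|x\|_2\leq1/\kappa}|s(x)-\beta^\top x|$, so that $\zeta_1\leq\min\{2B,\|\hat\beta-\beta\|_2/\kappa+B/J\}$. By Chebyshev's inequality, the sample second-moment matrix $\hat\Sigma$ of the first batch has smallest eigenvalue at least $\kappa/2$, except with probability $C/n_1$. On that event the mean of $\|\hat\beta-\beta\|_2^2$, given the attributes, is $\mathrm{Var}(\varepsilon)\,\mathrm{tr}(\hat\Sigma^{-1})/n_1\leq C/n_1$. Therefore
\begin{equation}\label{eq:zeta1}
\E\zeta_1\leq Cn^{-1/4}.
\end{equation}

Let $\mathcal{B}$ be the event that the history is balanced. Let $\mu_z$ be the law of $s(X)$ under $P_z$, with the first batch held fixed, and let $\hat\mu_z$ be its empirical version from the third batch. On $\mathcal{B}$, set
\begin{equation*}
\zeta_2=\frac1n+\sum_z\left(\|\tilde\mu_z-\mu_z\|_1+\|\hat\mu_z-\mu_z\|_1+|\hat\rho_z-\rho_z|\right).
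\end{equation*}
The empirical law of $m$ draws on $J+1$ points has expected error at most $\sqrt{(J+1)/m}$ in the norm $\|\cdot\|_1$. Also, $\E|\hat\rho_z-\rho_z|\leq2n_1/n+n^{-1/2}$. With Chebyshev's inequality for the subgroup counts, this gives
\begin{equation}\label{eq:zeta2}
\E\left(\zeta_21_{\mathcal{B}}\right)\leq Cn^{-1/4},\qquad P(\mathcal{B}^c)\leq C/n_1 .
\end{equation}

\subsection{Bound on unfairness}

Off $\mathcal{B}$ we have $\Delta=0$. On $\mathcal{B}$, condition on the first two batches and on the labels in the third, and denote this information by $\mathcal{F}$. Then $\psi$ is fixed, and the rounded scores in the third batch are independent with laws $\mu_z$. In this subsection, $E_T$ and the components $\psi_A$ refer to $\mu$. We have $\Delta=\lambda W$, where $W$ is the integral of $\hat\psi$ over a new pool.

Let $U=\hat E_{\{1,\dots,K\}}$ be the two-sample U-statistic operator. The integral of $\hat E_{T^c}\psi$ over a new pool is
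\begin{equation*}
U(E_T\psi)=\sum_{A:\,A\cap T=\emptyset}U(\psi_A).
\end{equation*}
For fixed $A$ and $S$,
\begin{equation*}
\sum_{T\subseteq S}(-1)^{|S\setminus T|}1_{\{A\cap T=\emptyset\}}=\prod_{k\in S}\left(1_{\{k\notin A\}}-1\right)=(-1)^{|S|}1_{\{S\subseteq A\}} .
\end{equation*}
The sum of this expression over $|S|<r$ is $\sum_{j<r}(-1)^j\binom{|A|}{j}$. It equals $1$ if $A=\emptyset$, and $(-1)^{r-1}\binom{|A|-1}{r-1}$ otherwise. Substituting into (\ref{eq:psihat}) gives the exact identity
\begin{equation}\label{eq:identity}
W=(-1)^r\sum_{|A|\geq r}\binom{|A|-1}{r-1}U(\psi_A).
\end{equation}
All terms of order below $r$ have cancelled, whatever the quality of the pilot tilt.

Say that $A$ has type $(j_0,j_1)$ if $|A\cap I_z|=j_z$. By symmetry, $U(\psi_A)$ depends only on the type. It is the average of $\psi_A$ over the $\prod_z\binom{m_z}{j_z}$ sets of records of that type. Terms built from different sets of records are orthogonal, because some record appears in only one of them and can be integrated out. There are $\prod_z\binom{K_z}{j_z}$ sets $A$ of each type, so
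\begin{equation*}
\E\left(W^2\mid\mathcal{F}\right)=\sum_{|A|\geq r}\binom{|A|-1}{r-1}^2\prod_z\frac{(K_z)_{|A\cap I_z|}}{(m_z)_{|A\cap I_z|}}\ \E_\mu\left(\psi_A^2\right).
\end{equation*}
Since $m_z=n\hat\rho_z\geq\max\{2K,\kappa n/2\}$, the right side is at most $n^{-r}(\sigma_r(\psi)^2+C/n)$, where $\sigma_r$ is computed under $(\mu,\hat\rho)$. Under $(\tilde\mu,\hat\rho)$, we have $\sigma_r(\psi)\leq c$ by Step 2. Lemma \ref{lem:stable}(i) thus gives $\E(W^2\mid\mathcal{F})\leq n^{-r}(c^2+C\zeta_2)$. By (\ref{eq:zeta2}), there is a constant $C_1$, depending only on $\kappa,p,K,c$, such that
\begin{equation}\label{eq:C1}
\E\left(W^21_{\mathcal{B}}\right)\leq c^2n^{-r}\left(1+C_1n^{-1/4}\right).
\end{equation}
The variable $W$ does not involve $\lambda_n$, so this defines $C_1$ without circularity. As $\lambda\leq\lambda_n$, we obtain $u(\hat\pi,P)\leq cn^{-r/2}$.

\subsection{Bound on performance loss}\label{sec:perf}

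Work on $\mathcal{B}$ and condition on the history. We first show that the correction is small. Filling at most $K$ coordinates with distinct records differs from independent sampling from the $\hat\mu_z$ by at most $C/n$ in total variation. Thus each $\hat E_{T^c}\psi$ is uniformly within $C\zeta_2$ of the corresponding integral under $\tilde\mu$. Under $\tilde\mu$, the components with $|S|<r$ vanish everywhere, so $\sup|\hat\psi-\psi|\leq C\zeta_2$. The function $\hat\psi/(1+K\sup|\hat\psi-\psi|)$ takes values in $[-a,1-a]$. It follows that $1-\lambda\leq C(n^{-1/4}+\zeta_2)$, and
\begin{equation}\label{eq:close}
\sup|\lambda\hat\psi-\psi|\leq C\left(n^{-1/4}+\zeta_2\right).
\end{equation}

Let $\tilde G(\mu,\rho)$ denote the value of (\ref{eq:program}) on the grid, with objective $\tilde D$. The hire has a true score within $2\zeta_1$ of the best in the selected subgroup, and $|D-\tilde D|\leq2\zeta_1$. By (\ref{eq:close}), the gain given the history is at least
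\begin{equation*}
\tilde G(\tilde\mu,\hat\rho)-C\left(n^{-1/4}+\zeta_1+\zeta_2\right).
\end{equation*}
Almost surely $\tilde\mu_z\ll\mu_z$, so Lemma \ref{lem:stable}(ii) gives $\tilde G(\tilde\mu,\hat\rho)\geq\tilde G(\mu,\rho)-C\zeta_2$.

Finally, let $\chi$ attain $G_r(c;P)$, and let $\bar\chi$ be its conditional expectation given the rounded scores of the pool. By independence of the candidates, $\bar\chi_S$ is the conditional expectation of $\chi_S$. Thus $\bar\chi$ is a tilt of order $r$ with $\sigma_r(\bar\chi)\leq c$, and
\begin{equation*}
\tilde G(\mu,\rho)\geq\E(\bar\chi\tilde D)=\E(\chi\tilde D)\geq G_r(c;P)-2\zeta_1 .
\end{equation*}
Off $\mathcal{B}$, the shortfall from $G_r(c;P)$ is at most $4B$. Taking expectations and using (\ref{eq:zeta1})--(\ref{eq:zeta2}) completes the proof of Theorem \ref{thm:upper}.

\section{Examples}\label{sec:examples}

\subsection{Identically distributed subgroups}

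Suppose that both subgroups have the same continuous score distribution, so that we can take $q=0$. If a member of subgroup $z$ has percentile $V$, the ideal policy selects that subgroup with conditional probability $V^{K-1}+(1-V^{K-1})\frac{K_z-1}{K-1}$. The variance of this quantity is $K_{1-z}^2/(K^2(2K-1))$, so
\begin{equation*}
c^*=\frac{K_0K_1}{K\sqrt{(2K-1)\rho_0\rho_1}} .
\end{equation*}
Take $K=30$, $K_1=2$, $\rho_1=\frac1{15}$ and $n=2000$, which are close to the sizes in one experiment of \cite{ZhRy22}. Then $c^*n^{-1/2}\approx0.022$, about a third of the target share $a\approx0.067$.

The lower steps need not disappear in large pools. Let the scores be uniform on $[0,1]$ and let $K_0=K_1=M$. Then $G_1=\frac1{M+1}-\frac1{2M+1}\leq\frac1{2(M+1)}$. Proposition \ref{prop:steps}(iii), with $s=e^{-r/M}$, gives $G_r\geq\frac{s^{M+1}}{2(M+1)}$. Hence $G_r\geq e^{-r-1}G_1$ for every $M\geq r$.

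\subsection{Two-point scores}\label{sec:twopoint}

Let $K_0=M\geq K_1$, so that $a\leq\frac12$. Take $p=1$, $\beta=1$ and $\rho_0=\rho_1=\frac12$. Minority applicants have $X=1$. Majority applicants have $X=1$ with probability $\theta\in(0,1)$, and $X=0$ otherwise. Let $N$ be the number of majority applicants with score $1$, and let $\nu_j=P(N=j)$.

\begin{prop}\label{prop:twopoint}
If $\theta\geq1-a$, then $G_1=\dots=G_M=(1-a)(1-\theta)^M$. If $\theta$ is sufficiently small, then for $1\leq r\leq M$,
\begin{equation*}
G_r=a_r\sum_{j=r}^M\binom{j-1}{r-1}\nu_j,\qquad a_r=\begin{cases}a&r\text{ odd},\\1-a&r\text{ even},\end{cases}
\end{equation*}
and $G_1>G_2>\dots>G_M>0$.
\end{prop}

\noindent\textbf{Proof:} A tilt is a function $\psi(N)$. It has order $r$ if and only if it is orthogonal to all polynomials in $N$ of degree less than $r$ (see the proof of Proposition \ref{prop:steps}(iii)). Since $D=1_{\{N=0\}}$, the objective is $\nu_0\psi(0)\leq(1-a)\nu_0$.

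If $\theta\geq1-a$, then $\psi(N)=(1-a)\left(-\frac{1-\theta}{\theta}\right)^N$ is a tilt that attains this bound. It is a multiple of a product of $M$ independent factors with mean zero, so it has order $M$.

For the second claim, orthogonality to $\prod_{i=1}^{r-1}(1-N/i)$ gives
\begin{equation*}
\nu_0\psi(0)=(-1)^r\sum_{j\geq r}\binom{j-1}{r-1}\nu_j\psi(j)\leq a_r\sum_{j\geq r}\binom{j-1}{r-1}\nu_j .
\end{equation*}
To attain equality, set $\psi(j)=(-1)^ra_r$ for $j\geq r$. The $r$ orthogonality conditions then form a Vandermonde system for the numbers $\nu_j\psi(j)$, $j<r$, with right side $\mathcal{O}(\theta^r)$. Since $\nu_j$ is of order $\theta^j$, the solution has $\psi(j)=\mathcal{O}(\theta)$ for $j<r$, and it is a tilt for small $\theta$. Finally, $G_r\sim a_r\binom Mr\theta^r$ as $\theta\to0$, which gives the strict inequalities.\qed

\medskip
Adding independent uniform noise on $[-\zeta,\zeta]$ to the scores, with $\zeta<\frac12$, changes each $G_r$ by at most $2\zeta$. This follows from the conditional expectation argument of Section \ref{sec:perf}. Hence there are populations with bounded densities in which all $M$ drops occur, and others in which $G_M/G_1$ is arbitrarily close to $1$.

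\section{Conclusion}

For two subgroups, a fixed pool composition and populations satisfying Assumption \ref{a1}, we have determined the limiting local minimax tradeoff between performance and conditional unfairness. The rate $n^{-1/2}$ is the first of $M$ possible thresholds. For continuous scores, passing it has a permanent cost, but some advantage over the lottery survives until the rate $n^{-M/2}$.

The faster policies mark the boundary of what is possible, and we do not propose them for use as they stand. The proof of Proposition \ref{prop:steps}(ii) shows that a nonzero tilt of order $2$ cannot be monotone in the scores, so a stronger applicant must sometimes lower the chances of their own subgroup. Our constants, and the size of the program in Step 2, grow quickly with $K$. We have not tried to optimize the remainder $n^{-1/4}$. We also do not know whether all intermediate drops occur for every continuous population.

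\section{Appendix: proofs}

\subsection{Proof of Proposition \ref{prop:steps}}

\textit{Part (i).} If $\psi$ has order $r$ and $Q\in\mathcal{Q}_r$, then $\E(\psi D)=\E(\psi(D-Q))\leq\E\,\ell(D-Q)$.

For the converse, the functional $\Phi(f)=\inf_{Q\in\mathcal{Q}_r}\E\,\ell(f-Q)$ is finite and sublinear on $L^1$. By the Hahn--Banach theorem, there is a linear functional that is dominated by $\Phi$ and agrees with it at $D$. Since $\Phi(f)\leq\E\,\ell(f)$, this functional has the form $f\mapsto\E(\psi f)$ with $\psi\in[-a,1-a]$. It vanishes on $\mathcal{Q}_r$, because $\Phi(\pm Q)=0$. Symmetrizing $\psi$ gives a tilt of order $r$ with objective $\Phi(D)$. Finally, $D\in\mathcal{Q}_{M+1}$, so $G_{M+1}=0$.

\medskip\noindent\textit{Part (ii).} For any tilt $\psi$ of order $1$,
\begin{equation*}
\E(\psi^*D)-\E(\psi D)=\E\left((\psi^*-\psi)(D-q)\right).
\end{equation*}
The integrand is nonnegative and $P(D=q)=0$, so $\psi^*$ is the unique maximizer for $G_1$. The maximum in (\ref{eq:program}) is attained, so $G_1(c)=G_1$ if and only if $c\geq c^*$.

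To show that $c^*>0$, let $\psi$ be a tilt of order $2$ that is a function of the scores and is monotone in each of them. Obtain $\bm X'$ from $\bm X$ by resampling candidate $k$, and let $y,y'$ be the old and new scores of that candidate. Then
\begin{equation*}
\E\left((\psi(\bm X)-\psi(\bm X'))(y-y')\right)=2\,\mathrm{Cov}(\psi(\bm X),y)=0 .
\end{equation*}
The integrand has constant sign, and $y\neq y'$ almost surely. Hence $\psi(\bm X)=\psi(\bm X')$ almost surely. This holds for every $k$, so $\psi$ is constant, and therefore zero. The tilt $\psi^*$ is monotone and nonzero, so it does not have order $2$. Thus $c^*>0$ and $G_2=G_1(0)<G_1$.

\medskip\noindent\textit{Part (iii).} Choose $s'$ with $P_z(\beta^\top X>s')=r/(K_z+r)$. Let $N$ be the number of subgroup-$z$ candidates with scores above $s'$, and let $\nu_j=P(N=j)$. Then $\nu_0=(1+r/K_z)^{-K_z}>e^{-r}$, so $s'>s$. For $j\leq r$, the inequalities $(K_z-i)/K_z\geq(r-i)/r$ give
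\begin{equation*}
\nu_j=\nu_0\binom{K_z}{j}\left(\frac r{K_z}\right)^j\geq\nu_0\binom rj .
\end{equation*}
Put $a_*=\min\{a,1-a\}$. It follows that $\psi(j)=a_*(-1)^{j+1}\binom rj\nu_0/\nu_j$, which is zero for $j>r$, defines tilts $\pm\psi(N)$.

An $r$th finite difference annihilates polynomials of degree less than $r$, so $\psi(N)$ is orthogonal to all such polynomials in $N$. Given $N$, the probability that $i$ specified members of the subgroup score above $s'$ and $i'$ others do not is $(N)_i(K_z-N)_{i'}/(K_z)_{i+i'}$. Hence, if $f$ depends on fewer than $r$ candidates, then $\E(f\mid N)$ is a polynomial of degree less than $r$. Therefore $\psi(N)$ has order $r$. (Conversely, these polynomials belong to $\mathcal{Q}_r$, so every tilt of order $r$ is orthogonal to them.)

Let $F$ be the cdf of a subgroup-$z$ score conditioned to exceed $s'$. For every $j\geq0$,
\begin{equation*}
\E\left(R^{(z)}\mid N=j\right)=s'+\int_{s'}^B\left(1-F(y)^j\right)dy-1_{\{j=0\}}\frac{\E(s'-R^{(z)})_+}{\nu_0}.
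\end{equation*}
By the binomial theorem,
\begin{equation*}
\E\left(\psi(N)R^{(z)}\right)=a_*\nu_0\int_{s'}^B(1-F(y))^r\,dy+a_*\,\E(s'-R^{(z)})_+\geq a_*\,\E(s-R^{(z)})_+ .
\end{equation*}
The variable $\psi(N)$ has mean zero and is independent of $R^{(1-z)}$. Using $\psi(N)$ if $z=1$, and $-\psi(N)$ if $z=0$, proves the bound. It is positive because $P(R^{(z)}<s)=e^{-r}$.

\subsection{Proof of Theorem \ref{thm:impossible}}

We first record a change of measure. Suppose that one record has density $1+y$ under $P'$ relative to $P$, where $|y|\leq\frac12$, and let $\Lambda$ be the likelihood ratio of the history. We have $\E_Py=0$ and $\frac1{1+y}=1-y+\frac{y^2}{1+y}$. Hence $\E_P\Lambda^{-1}\leq\exp(2n\,\E_Py^2)$. By the Cauchy--Schwarz inequality, every function $f$ of the history satisfies
\begin{equation}\label{eq:change}
\E_P|f|\leq\left(\E_{P'}f^2\right)^{1/2}\exp\left(n\,\E_Py^2\right).
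\end{equation}

Let $\delta$ be the supremum in the theorem, and let $\Pi_z(s)=\prod_{k\in I_z}1_{\{\beta^\top X^k\leq s\}}$. Then
\begin{equation}\label{eq:layers}
D=\int_{-B}^B\left(\Pi_0(s)-\Pi_1(s)\right)ds .
\end{equation}
Fix $z$ and $s$, and suppose that $\theta=P_z(\beta^\top X\leq s)>0$, since otherwise $\Pi_z(s)=0$ almost surely. Put $h(x)=1_{\{\beta^\top x\leq s\}}-\theta$ and
\begin{equation*}
f_H(t)=\E_P\Big(\psi_H(\bm X)\prod_{k\in I_z}\left(1+th(X^k)\right)\,\Big|\,\Hn\Big).
\end{equation*}
This is a polynomial in $t$ of degree at most $d=K_z$, and $\E_P(\psi_H\Pi_z(s)\mid\Hn)=\theta^df_H(1/\theta)$.

For $|t|\leq n^{-1/2}$, multiplying $P_z$ by $1+th$ gives a population in $\cN(P,n^{-1/2})$ whose parity error is $f_H(t)$. The variance of $h$ is at most $\frac14$, so (\ref{eq:change}) gives $\E_P|f_H(t)|\leq e^{1/4}\delta$.

Let $l_0,\dots,l_d$ be the Lagrange polynomials for the $d+1$ Chebyshev extrema of $[-n^{-1/2},n^{-1/2}]$, listed in decreasing order. The point $1/\theta$ lies to the right of all the nodes, so $l_i(1/\theta)$ has sign $(-1)^i$. With $T_d$ denoting the Chebyshev polynomial,
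\begin{equation*}
\sum_i|l_i(1/\theta)|=T_d\left(\sqrt n/\theta\right)\leq\tfrac12\left(2\sqrt n/\theta\right)^d .
\end{equation*}
Consequently $|\E_P(\psi_H\Pi_z(s))|\leq\frac12e^{1/4}(4n)^{M/2}\delta$. By (\ref{eq:tilt}) and (\ref{eq:layers}), $g(\pi,P)\leq2e^{1/4}B(4n)^{M/2}\delta$. Since $2e^{1/4}<3$, the theorem follows.

\subsection{Proof of Theorem \ref{thm:step}}\label{sec:local}

We begin with a family of perturbations that is also used in the next proof. For each $z$, choose an orthonormal basis $h_{z,1},h_{z,2},\dots$ of the mean-zero subspace of $L^2(P_z)$, consisting of bounded functions. The basis may be finite. For $i=(z,l)$, define
\begin{equation*}
e_i(X,Z)=1_{\{Z=z\}}\,\rho_z^{-1/2}\,h_{z,l}(X).
\end{equation*}
These functions of a record are orthonormal and have mean zero under $P$. For a finitely supported multi-index $\alpha$, let $b_\alpha(\psi)$ be the coefficient of $t^\alpha$ in
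\begin{equation*}
\E_P\Big(\psi(\bm X)\prod_{k=1}^K\Big(1+\sum_it_ie_i(X^k,Z^k)\Big)\Big).
\end{equation*}
Each $b_\alpha$ is a continuous linear functional on $L^2$.

\begin{lem}\label{lem:parseval}
For every tilt $\psi$ and every $j\geq0$, we have $\sum_{|\alpha|=j}\alpha!\,b_\alpha(\psi)^2=\sigma_j(\psi)^2$.
\end{lem}

\noindent\textbf{Proof:} The products $\prod_{k\in S}h_{Z^k,l_k}(X^k)$ form an orthonormal basis for the components indexed by $S$. Say that such a product has pattern $\alpha$ if each $h_{z,l}$ occurs $\alpha_{z,l}$ times, and put $j_z=\sum_l\alpha_{z,l}$. Over all $S$, there are $N_\alpha=\prod_z(K_z)_{j_z}/\alpha!$ products with pattern $\alpha$. By symmetry, they all have the same inner product $y_\alpha$ with $\psi$. Thus $b_\alpha(\psi)=N_\alpha y_\alpha\prod_z\rho_z^{-j_z/2}$, and
\begin{equation*}
\alpha!\,b_\alpha(\psi)^2=N_\alpha\,y_\alpha^2\prod_z\frac{(K_z)_{j_z}}{\rho_z^{j_z}} .
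\end{equation*}
Summing over $\alpha$ and applying Parseval's identity gives the claim.\qed

\medskip
Fix $L$, and let $t$ range over real vectors indexed by the pairs $(z,l)$ with $l\leq L$. Let $P^t$ be the population whose records have density $1+n^{-1/2}\,t\cdot e$ relative to $P$. It has the same proportions, coefficients and noise law as $P$. If $t$ ranges over a fixed bounded set, then $P^t\in\cN_n$ for all large $n$. By (\ref{eq:tilt}), for each value of the history,
\begin{equation}\label{eq:poly}
\Delta_t:=\Delta(\pi_n,P^t)=\sum_{|\alpha|\leq K}n^{-|\alpha|/2}\,b_\alpha(\psi_H)\,t^\alpha .
\end{equation}

We now prove the theorem. For fixed $t$, the hypothesis says that $n^{r/2}\Delta_t\to0$ in $P^t$-probability. Applying (\ref{eq:change}) to indicator functions shows that the same holds in $P$-probability. The coefficients of a polynomial of degree at most $K$ are fixed linear combinations of its values at the points with coordinates in $\{0,1,\dots,K\}$. Hence, by (\ref{eq:poly}), $n^{(r-|\alpha|)/2}b_\alpha(\psi_H)\to0$ in $P$-probability.

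Let $\bar\psi_n\in\Psi$ be the average of $\psi_H$ over histories drawn from $P$. By bounded convergence, $b_\alpha(\bar\psi_n)\to0$ whenever $|\alpha|\leq r$. Since $L$ was arbitrary, this holds for all such $\alpha$. Pass to a subsequence along which $g(\pi_n,P)$ tends to its upper limit and $\bar\psi_n$ converges weakly to some $\psi\in\Psi$. By Lemma \ref{lem:parseval}, $\sigma_j(\psi)=0$ for all $j\leq r$, so $\psi$ has order $r+1$. By (\ref{eq:tilt}), the upper limit is at most $\E_P(\psi D)\leq G_{r+1}(P)$.

\subsection{Proof of Theorem \ref{thm:sharp}}

We keep the notation of Section \ref{sec:local}. Let $g^*$ be the upper limit to be bounded. Fix $L$ and $\tau\geq1$. Until the last step, multi-indices involve only the pairs $(z,l)$ with $l\leq L$, and $C_L$ denotes constants that do not depend on $n$ or $\tau$.

\medskip\noindent\textit{Step 1: A prior on the perturbation.} Choose a smooth, compactly supported function $\omega\geq0$ such that $\omega^{2r}$ is a probability density. Let $v$ be the density of $\tau$ times a draw from $\omega^{2r}$. For $|\alpha|\leq r$, the derivative $\partial^\alpha(\omega^{2r})$ equals $\omega^{2r-|\alpha|}$ times a smooth function. Hence $\partial^\alpha v$ vanishes wherever $v$ does, and
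\begin{equation}\label{eq:prior}
\int_{\{v>0\}}\frac{(\partial^\alpha v)^2}{v}\,dt\leq C_L\,\tau^{-2|\alpha|}.
\end{equation}
Draw $t$ from $v$, and then draw the history from $P^t$. Denote expectation in this experiment by $\bar\E$. The joint density is $f=v(t)\Lambda_t$, where $\Lambda_t=\prod_{m\leq n}\left(1+n^{-1/2}\,t\cdot e(X_m,Z_m)\right)$. In this proof, let $\bar\psi_n=\bar\E\psi_H\in\Psi$.

On the support of $v$, the law of the pool under $P^t$ is within $\mathcal{O}(n^{-1/2})$ of its law under $P$ in total variation. Therefore (\ref{eq:tilt}) and the hypothesis give
\begin{equation}\label{eq:bayes}
\inf_{P'\in\cN_n}g(\pi_n,P')\leq\E_P(\bar\psi_nD)+o(1),\qquad n^{r/2}\left(\bar\E\Delta_t^2\right)^{1/2}\leq c+o(1).
\end{equation}

\medskip\noindent\textit{Step 2: Integration by parts.} Let $|\alpha|=j\leq r$, and set $V_\alpha=\partial^\alpha f/f$, with derivatives taken in $t$. Integrating by parts for each fixed history gives $\bar\E(\Delta_tV_\alpha)=(-1)^j\,\bar\E(\partial^\alpha\Delta_t)$. By (\ref{eq:poly}),
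\begin{equation*}
n^{j/2}\,\partial^\alpha\Delta_t=\alpha!\,b_\alpha(\psi_H)+\mathcal{O}(n^{-1/2}),
\end{equation*}
uniformly over histories and over the support of $v$. Thus
\begin{equation}\label{eq:parts}
\alpha!\,b_\alpha(\bar\psi_n)=(-1)^jn^{j/2}\,\bar\E(\Delta_tV_\alpha)+o(1).
\end{equation}

\medskip\noindent\textit{Step 3: Second moments of the $V_\alpha$.} Let $\xi_i=e_i/(1+n^{-1/2}\,t\cdot e)$. Under $P^t$, these variables have mean zero, and their covariance matrix tends to the identity uniformly on the support of $v$. If $i_1,\dots,i_j$ lists the indices of $\alpha$ with multiplicity, then
\begin{equation*}
\frac{\partial^\alpha\Lambda_t}{\Lambda_t}=n^{-j/2}\sum_{m_1,\dots,m_j\text{ distinct}}\ \prod_{k=1}^j\xi_{i_k}(X_{m_k},Z_{m_k}).
\end{equation*}
In a product of two such sums, a term has mean zero unless both factors use the same set of records. Sums of different orders are therefore orthogonal. For two multi-indices $\alpha,\alpha'$ of order $j$, the mean of the product is $n^{-j}(n)_j$ times the permanent of the $j\times j$ matrix with entries $\E_{P^t}(\xi_{i_k}\xi_{i'_{k'}})$. This tends to $\alpha!\,1_{\{\alpha=\alpha'\}}$, uniformly in $t$.

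By the Leibniz rule, $V_\alpha-\partial^\alpha\Lambda_t/\Lambda_t$ is a fixed linear combination of the products
\begin{equation*}
\frac{\partial^{\alpha'}\Lambda_t}{\Lambda_t}\cdot\frac{\partial^{\alpha-\alpha'}v}{v},\qquad\alpha'\leq\alpha,\quad\alpha'\neq\alpha .
\end{equation*}
By the preceding paragraph and (\ref{eq:prior}), each product has $L^2$ norm at most $C_L/\tau+o(1)$ under $\bar\E$. For any fixed numbers $y_\alpha$, it follows that
\begin{equation}\label{eq:scores}
\limsup_{n\to\infty}\ \bar\E\Big(\sum_{|\alpha|=j}y_\alpha V_\alpha\Big)^2\leq\left(1+\frac{C_L}{\tau}\right)^2\sum_{|\alpha|=j}\alpha!\,y_\alpha^2 .
\end{equation}

\medskip\noindent\textit{Step 4: Passing to the limit.} Take a subsequence along which $\inf_{\cN_n}g(\pi_n,\cdot)\to g^*$ and $\bar\psi_n$ converges weakly to some $\psi\in\Psi$. By (\ref{eq:bayes}), $\E_P(\psi D)\geq g^*$.

If $|\alpha|<r$, then (\ref{eq:bayes}), (\ref{eq:scores}) and the Cauchy--Schwarz inequality show that the right side of (\ref{eq:parts}) tends to zero. Hence $b_\alpha(\psi)=0$. For $|\alpha|=r$, multiply (\ref{eq:parts}) by $y_\alpha=b_\alpha(\psi)$ and sum over $\alpha$. The same three facts give
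\begin{equation*}
\sum_{|\alpha|=r}\alpha!\,y_\alpha^2\leq c\left(1+\frac{C_L}\tau\right)\Big(\sum_{|\alpha|=r}\alpha!\,y_\alpha^2\Big)^{1/2}.
\end{equation*}
Thus there is a tilt satisfying
\begin{equation*}
\E_P(\psi D)\geq g^*,\qquad b_\alpha(\psi)=0\ \text{ for }|\alpha|<r,\qquad\sum_{|\alpha|=r}\alpha!\,b_\alpha(\psi)^2\leq c^2\left(1+\frac{C_L}\tau\right)^2 .
\end{equation*}
The set of such tilts is weakly compact and shrinks as $\tau$ grows. Hence some tilt satisfies these conditions with $c^2$ on the right side of the last inequality. The resulting sets are again weakly compact, and they shrink as $L$ grows, so a single tilt $\psi$ works for every $L$. By Lemma \ref{lem:parseval}, this tilt has order $r$ and $\sigma_r(\psi)\leq c$. Therefore $g^*\leq\E_P(\psi D)\leq G_r(c;P)$.

\end{document}
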